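\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Trace}
\numberwithin{equation}{section}

\title{A short analysis of the randomized SVD in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kressner, Persson, and Uschmajew extended the randomized SVD to
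Hilbert--Schmidt operators and showed that the expectation and tail bounds of
Halko, Martinsson, and Tropp remain valid. Their proof passes to the limit in
the matrix analysis, which relies on Gaussian concentration of measure and on
an estimate for the smallest singular value of a Gaussian matrix. In this work,
we give a short, self-contained proof that needs neither tool and no
truncation. The excess error is bounded by a weighted sum of squared Gaussians
times an average of inverse chi-squared variables, and each factor is handled
by a scalar calculation. The resulting tail bound is sharper than the original
one and holds under weaker assumptions. We also recover the error bounds for
discretized operators and prove the Wasserstein convergence of the discretized
method with an explicit constant.

\medskip\noindent
\textbf{MSC Classes.} 65F55, 68W20, 60B20
\end{abstract}

\section{Introduction}

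The randomized SVD~\cite{HMT} approximates a matrix $A$ by projecting it onto
the range of a sketch $A\Omega$, where $\Omega$ is a Gaussian random matrix
with $k+p$ columns. Here $k$ is the target rank and $p$ is an oversampling
parameter. Boull\'e and Townsend~\cite{BT} carried the method over to a
Hilbert--Schmidt operator $\cA$ by drawing the columns of $\Omega$ from a
Gaussian process, whose covariance then enters the error bounds. Kressner,
Persson, and Uschmajew~\cite{KPU} removed this dependence by drawing the
columns of the sketch itself from the Gaussian measure with covariance
$\cA\cA^*$.

This paper is about the proof of their main result~\cite[Theorem~2]{KPU}. Let
$\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\cA$ and let
\[
 \tau:=\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}
\]
be the best rank-$k$ approximation error. The theorem states that, for
$p\ge2$, the output $\widehat\cA$ of the method satisfies
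\begin{equation}\label{eq:mean}
 \E\|\cA-\widehat\cA\|_\HS^2\le\Big(1+\frac{k}{p-1}\Big)\tau^2,
\end{equation}
and that, for $k\ge2$, $p\ge4$, and $u,t\ge1$,
\begin{equation}\label{eq:tail}
 \|\cA-\widehat\cA\|_\HS\le\tau+\eta,\qquad
 \eta:=t\sqrt{\frac{3k}{p+1}}\,\tau+ut\,\frac{e\sqrt{k+p}}{p+1}\,\sigma_{k+1},
\end{equation}
with probability at least $1-2t^{-p}-e^{-u^2/2}$.

The proof in~\cite{KPU} establishes a structural bound, truncates it, and
refers to the matrix analysis in~\cite[Sec.~10]{HMT} for the probabilistic
part. Most of the work lies in~\eqref{eq:tail}. For a $k\times(k+p)$ Gaussian
matrix $G$, that analysis combines three
results~\cite[Propositions~10.3 and~10.4]{HMT}: concentration of Lipschitz
functions of Gaussian vectors, a tail bound for the Frobenius norm of the
pseudoinverse $G^\dagger$, and a tail bound for its spectral norm. The last of
these rests on estimates by Chen and Dongarra~\cite{CD}, which start from the
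joint eigenvalue density of a Wishart matrix.

Several other works are closely related. Lynch-Davies and Webb~\cite{LW}
develop an infinite-dimensional framework for general sketches, in which
\eqref{eq:mean} and~\eqref{eq:tail} are quoted from~\cite{KPU}. Epperly and
Webber~\cite{EW} determine the sharp form of~\eqref{eq:mean} for matrices of
given rank. Kressner and Lam~\cite{KL} and Yang~\cite[Lemma~3.2]{Yang} bound
higher moments of the error by convexity and inverse chi-squared moments.
These moment arguments are the closest to ours, but they measure the error in
terms of $\tau$ alone. They do not give~\eqref{eq:tail}, in which the deviation
parameter $u$ multiplies only $\sigma_{k+1}$.

\subsection{Contribution and outline}

\begin{enumerate}
\item[(i)] In Section~\ref{sec:rsvd}, we obtain~\eqref{eq:mean} and a
strengthening of~\eqref{eq:tail} from one factorization of the structural bound
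(Theorem~\ref{thm:main}). The usual proof conditions on $G$, which makes the
spectral norm of $G^\dagger$ appear as a Lipschitz constant. We condition on
the remaining randomness instead. Then $G$ enters only through quadratic forms
in fixed vectors, whose distribution is elementary.
\item[(ii)] In Section~\ref{sec:fd}, we deduce the error bounds for
discretizations~\cite[Theorem~4]{KPU} and give a short proof of the convergence
theorem~\cite[Theorem~6]{KPU}. An explicit coupling replaces the formula for
the Wasserstein distance between Gaussian measures.
\end{enumerate}

The individual ingredients are known and are credited where they appear. Our
contribution is a way of combining them that makes the concentration theorem
and the spectral norm estimate unnecessary. No result from~\cite{HMT}
or~\cite{KPU} is assumed.

\section{Preliminaries}

This section fixes notation and proves the one fact about random matrices that
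we need.

\subsection{Hilbert--Schmidt operators and quasi-matrices}

Let $H_1,H_2$ be real, separable, infinite-dimensional Hilbert spaces; matrices
are covered by padding with zeros. A Hilbert--Schmidt operator
$\cA:H_1\to H_2$ has an SVD
\[
 \cA=\sum_i\sigma_i\langle v_i,\cdot\rangle u_i,\qquad
 \|\cA\|_\HS^2=\sum_i\sigma_i^2<\infty,\qquad \|\cA\|_\op=\sigma_1,
\]
with orthonormal systems $\{u_i\}_i$ and $\{v_i\}_i$. A quasi-matrix
$Y=[y_1,\ldots,y_r]$ with columns in $H_2$ is the operator $\R^r\to H_2$,
$x\mapsto\sum_jx_jy_j$. We write $P_Y$ for the orthogonal projector onto its
range, and we set $U_k=[u_1,\ldots,u_k]$ and
$\Sigma_k=\diag(\sigma_1,\ldots,\sigma_k)$.

\subsection{Gaussian random elements}

A random matrix or vector is called standard Gaussian if its entries are
i.i.d.\ $\mathcal N(0,1)$. A quasi-matrix with $r$ independent columns from the
Gaussian measure $\mathcal N_{H_2}(0,\cA\cA^*)$ can be realized by the
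Karhunen--Lo\`eve expansion
\begin{equation}\label{eq:Y}
 Y=\sum_i\sigma_iu_i\omega_i^*,\qquad
 \omega_1,\omega_2,\ldots\in\R^r\ \text{independent standard Gaussian}.
\end{equation}
The series converges almost surely, since its terms are orthogonal and
$\E\sum_i\sigma_i^2\|\omega_i\|^2<\infty$.

The next lemma is the classical fact behind Hotelling's $T^2$ distribution;
see, e.g.,~\cite[Sec.~3.2]{Muirhead}.

\begin{lemma}\label{lem:chi}
Let $G\in\R^{k\times(k+p)}$ be standard Gaussian, with $k\ge1$ and $p\ge2$. For
every fixed unit vector $x\in\R^k$, the variable $\xi=x^*(GG^*)^{-1}x$ is
distributed as $1/\chi^2_{p+1}$. In particular,
\begin{equation}\label{eq:moments}
 \E\,\xi=\frac1{p-1},\qquad \E\,\xi^{p/2}\le2\Big(\frac{e}{p+1}\Big)^{p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Almost surely $G$ has full row rank, and by rotational invariance we may take
$x=e_1$. By the Schur complement formula, $1/\xi$ is the squared distance from
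the first row of $G$ to the span of the other rows. This span is independent of
the first row and has codimension $p+1$, so $1/\xi\sim\chi^2_{p+1}$. With
$s=(p+1)/2$, integrating the chi-squared density gives
$\E\,\xi^q=2^{-q}\Gamma(s-q)/\Gamma(s)$ for $q<s$. For $q=1$ this equals
$1/(p-1)$. For $q=p/2$ it is at most $\sqrt{e/2}\,(e/(p+1))^{p/2}$, by
$\Gamma(1/2)=\sqrt\pi$ and Stirling's inequality
$\Gamma(s)\ge\sqrt{2\pi}\,s^{s-1/2}e^{-s}$.
\end{proof}

\section{Randomized SVD in Hilbert spaces}\label{sec:rsvd}

\subsection{Algorithm}

Algorithm~\ref{alg:rsvd} restates the method of~\cite{KPU}. For a matrix, it is
the usual randomized SVD. From now on, $r=k+p$.

\begin{algorithm}[ht]
\small
\caption{Randomized SVD of a Hilbert--Schmidt operator~\cite{KPU}}
\label{alg:rsvd}
\begin{algorithmic}[1]
\Input Hilbert--Schmidt operator $\cA:H_1\to H_2$, integers $k$ and $p$.
\Output Approximation $\widehat\cA=P_Y\cA$ of rank at most $r=k+p$.
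\State Draw the $r$ columns of $Y$ independently from
$\mathcal N_{H_2}(0,\cA\cA^*)$.
\State Compute an orthonormal basis $Q$ of $\range(Y)$ and return
$\widehat\cA=Q(\cA^*Q)^*$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:rsvd}}

With $Y$ as in~\eqref{eq:Y}, define
\[
 G=[\omega_1,\ldots,\omega_k]^*\in\R^{k\times r},\qquad M=GG^*,\qquad
 g_i=M^{-1/2}G\omega_i\in\R^k\quad(i>k).
\]
The matrix $M^{-1/2}G$ has orthonormal rows. Given $G$, the vectors $g_i$ are
therefore independent and standard Gaussian. As this conditional law does not
depend on $G$, \emph{the sequence $(g_i)_{i>k}$ is independent of $G$}. A
reduction of this kind is also used by Witten and Cand\`es~\cite{WC}. In these
variables, the well-known structural bound (\cite[Theorem~9.1]{HMT},
\cite[Lemma~1]{KPU}) reads as follows.

\begin{lemma}\label{lem:structural}
Almost surely,
\[
 \|\cA-\widehat\cA\|_\HS^2\le\tau^2+X,\qquad
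 X:=\sum_{i>k}\sigma_i^2\,g_i^*M^{-1}g_i.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:Y}, we have $YG^*M^{-1}=U_k\Sigma_k+N$, where
$N=\sum_{i>k}\sigma_iu_ig_i^*M^{-1/2}$ satisfies $\|N\|_\HS^2=X$. The projector
$\Id-P_Y$ annihilates $Y$, so $(\Id-P_Y)U_k\Sigma_k=-(\Id-P_Y)N$. Hence
\[
 \|\cA-\widehat\cA\|_\HS^2
 =\|(\Id-P_Y)U_k\Sigma_k\|_\HS^2+\sum_{i>k}\sigma_i^2\|(\Id-P_Y)u_i\|^2
 \le X+\tau^2. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $p\ge2$. Then the output of Algorithm~\ref{alg:rsvd}
satisfies~\eqref{eq:mean}. Moreover, for all $u,t>0$, with probability at least
$1-2t^{-p}-e^{-u^2/2}$ it satisfies
\begin{equation}\label{eq:newtail}
 \|\cA-\widehat\cA\|_\HS^2\le
 \tau^2+\frac{e\,t^2}{p+1}\big(\sqrt k\,\tau+u\,\sigma_{k+1}\big)^2,
\end{equation}
and therefore also~\eqref{eq:tail}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:structural}, it suffices to bound $X$. We assume $\tau>0$,
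since otherwise $X=0$. Factor
\begin{equation}\label{eq:factor}
 X=SR,\qquad S:=\sum_{i>k}\sigma_i^2\|g_i\|^2,\qquad
 R:=\sum_{i>k}\frac{\sigma_i^2\|g_i\|^2}{S}\cdot
 \frac{g_i^*M^{-1}g_i}{\|g_i\|^2}.
\end{equation}
Here $\E S=k\tau^2$, and $0<S<\infty$ almost surely. Condition on
$(g_i)_{i>k}$, which leaves $G$ standard Gaussian. Then $S$ is a constant, and
$R$ is a convex combination, with constant weights, of variables that are each
distributed like $\xi$ in Lemma~\ref{lem:chi}. Linearity and Jensen's
inequality, neither of which requires these variables to be independent, give
\[
 \E X=\frac{\E S}{p-1}=\frac{k\tau^2}{p-1},\qquad
 \E R^{p/2}\le2\Big(\frac e{p+1}\Big)^{p/2}.
\]
The first relation proves~\eqref{eq:mean}. By Markov's inequality, the second
yields
\begin{equation}\label{eq:R}
 \Prob\Big(R>\frac{e\,t^2}{p+1}\Big)\le2t^{-p}.
\end{equation}

For $S$ we use the standard Chernoff argument for weighted chi-squared sums;
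cf.~\cite[Lemma~1]{LM}. Put $a=\sqrt k\,\tau$, $b=a+u\sigma_{k+1}$, and
$\lambda=u/(2b\sigma_{k+1})$, so that $1-2\lambda\sigma_i^2\ge a/b$ for all
$i>k$. Since $-\log(1-x)\le x/(1-x)$ for $0\le x<1$,
\[
 \E e^{\lambda S}=\prod_{i>k}(1-2\lambda\sigma_i^2)^{-k/2}
 \le\exp\Big(\frac ba\,\lambda k\tau^2\Big)=e^{\lambda ab},
\]
and thus
\begin{equation}\label{eq:S}
 \Prob(S>b^2)\le e^{-\lambda b(b-a)}=e^{-u^2/2}.
\end{equation}
Outside the events in~\eqref{eq:R} and~\eqref{eq:S}, we have
$X\le et^2b^2/(p+1)$, which proves~\eqref{eq:newtail}. Finally,
$tb\sqrt{e/(p+1)}\le\eta$ because $e\le3$ and $e(p+1)\le e^2(k+p)$. The
right-hand side of~\eqref{eq:newtail} is therefore at most
$\tau^2+\eta^2\le(\tau+\eta)^2$.
\end{proof}

Let us compare this with the earlier arguments. The proof of~\eqref{eq:R} is
the one that~\cite[Appendix~A]{HMT} uses for
$\|G^\dagger\|_{\mathrm F}^2=\sum_je_j^*M^{-1}e_j$, with the coordinate vectors
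$e_j$ replaced by the vectors $\sigma_ig_i$. After this replacement, it
controls the entire effect of $G$, and no spectral information is needed.
Yang~\cite[Lemma~3.2]{Yang} writes $X/\tau^2$ as a convex combination with the
deterministic weights $\sigma_i^2/\tau^2$. The random weights
in~\eqref{eq:factor} keep $S$, a sum of independent terms, outside Jensen's
inequality, and this is why $u$ multiplies $\sigma_{k+1}$ rather than $\tau$.
The resulting coefficient $\sqrt{e/(p+1)}$ of $ut\sigma_{k+1}$ does not depend
on $k$. It is smaller than the one in~\eqref{eq:tail} by the factor
$\sqrt{e(k+p)/(p+1)}$.

\section{Finite-dimensional approximation}\label{sec:fd}

The proof of the main theorem is complete. We now turn to the two results
of~\cite{KPU} on the randomized SVD of a discretization. Let
$W_n=[w_1,\ldots,w_n]$ and $Z_m=[z_1,\ldots,z_m]$ have orthonormal columns in
$H_1$ and $H_2$, respectively, and set
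\[
 A_{m,n}=Z_m^*\cA W_n,\qquad \cA_{m,n}=Z_mA_{m,n}W_n^*,\qquad
 \varepsilon=\|\cA-\cA_{m,n}\|_\HS.
\]
With a standard Gaussian matrix $\Omega_n\in\R^{n\times r}$, the randomized SVD
of $A_{m,n}$ yields the approximation
$\widehat\cA_{m,n}=Z_mP_{A_{m,n}\Omega_n}A_{m,n}W_n^*$.

It is convenient to sketch all operators with the same white noise, as is done
in~\cite[Sec.~2.3]{LW}. Extend $w_1,\ldots,w_n$ to an orthonormal basis
$\{w_i\}_i$ of $H_1$. Take independent standard Gaussian vectors
$\psi_1,\psi_2,\ldots\in\R^r$, let $\Omega_n=[\psi_1,\ldots,\psi_n]^*$, and
define
\[
 Y(\cB)=\sum_i(\cB w_i)\psi_i^*
\]
for every Hilbert--Schmidt operator $\cB:H_1\to H_2$. The terms are independent
and centered, so the series converges in mean square, is linear in $\cB$, and
satisfies
\begin{equation}\label{eq:isometry}
 \E\|Y(\cB)\|_\HS^2=r\|\cB\|_\HS^2.
\end{equation}
Its columns are independent, centered, and Gaussian, with covariance
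$\sum_i(\cB w_i)(\cB w_i)^*=\cB\cB^*$. Since
$Y(\cA_{m,n})=Z_mA_{m,n}\Omega_n$, we have
\begin{equation}\label{eq:same}
 \widehat\cA_{m,n}=P_{Y(\cA_{m,n})}\,\cA_{m,n}.
\end{equation}
Thus $\widehat\cA_{m,n}$ is the output of Algorithm~\ref{alg:rsvd} for the
input $\cA_{m,n}$.

\subsection{Approximation error}

The following is~\cite[Theorem~4]{KPU}. It is deduced as in that paper, with
Theorem~\ref{thm:main} in place of the matrix bounds from~\cite{HMT}.

\begin{theorem}\label{thm:discrete}
If $k\ge1$ and $p\ge2$, then
\[
 \E\|\cA-\widehat\cA_{m,n}\|_\HS^2\le
 \varepsilon^2+\Big(1+\frac k{p-1}\Big)\tau^2.
\]
Moreover, for all $u,t>0$, the bound
$\|\cA-\widehat\cA_{m,n}\|_\HS\le\varepsilon+\tau+\eta$ holds with probability
at least $1-2t^{-p}-e^{-u^2/2}$.
\end{theorem}

\begin{proof}
The compression $\cB\mapsto Z_mZ_m^*\cB W_nW_n^*$ is an orthogonal projector
for the Hilbert--Schmidt inner product. It maps $\cA$ to $\cA_{m,n}$ and fixes
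$\widehat\cA_{m,n}$, so
\[
 \|\cA-\widehat\cA_{m,n}\|_\HS^2
 =\varepsilon^2+\|\cA_{m,n}-\widehat\cA_{m,n}\|_\HS^2.
\]
By~\eqref{eq:same}, Theorem~\ref{thm:main} applies to the last term, and its
bounds are increasing in the singular values. It remains to note that
$\sigma_i(\cA_{m,n})\le\sigma_i$. Indeed, the $i$th singular value is the
operator norm distance to the operators of rank less than $i$, and compression
increases neither rank nor norm.
\end{proof}

\subsection{Convergence}

Let $\mu=\mathcal N_{H_2}(0,\cA\cA^*)$ and
$\mu_n=\mathcal N_{H_2}(0,\cA W_nW_n^*\cA^*)$, and let $\Gamma(\mu_n,\mu)$ be
the set of their couplings. The operator $\widehat\cA$ is a function of $Y$,
whose columns have law $\mu$. The operator $\widehat\cA_{m,n}$ is a function of
$Y_n=\cA W_n\Omega_n$, whose columns have law $\mu_n$. For
$\gamma\in\Gamma(\mu_n,\mu)$, we write $\E_\gamma$ for the expectation when the
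$r$ column pairs of $(Y_n,Y)$ are independent with law $\gamma$. The next
result is~\cite[Theorem~6]{KPU} with an explicit constant.

\begin{theorem}\label{thm:convergence}
If $\cA$ has rank at least $r+2$, then for all $m$ and $n$,
\[
 \inf_{\gamma\in\Gamma(\mu_n,\mu)}
 \E_\gamma\|\widehat\cA-\widehat\cA_{m,n}\|_\HS
 \le\Big(1+\sqrt2\,r\,\frac{\sigma_1}{\sigma_{r+2}}\Big)
 \|\cA-\cA_{m,n}\|_\HS.
\]
In particular, the left-hand side tends to zero whenever
$\|\cA-\cA_{m,n}\|_\HS\to0$.
\end{theorem}

\begin{proof}
Take $Y=Y(\cA)$ and $Y_n=Y(\cA W_nW_n^*)$. Their column pairs are i.i.d.\ with
a law in $\Gamma(\mu_n,\mu)$. Write $Y'=Y(\cA_{m,n})$, $P=P_Y$, and
$P'=P_{Y'}$. By~\eqref{eq:same},
\begin{equation}\label{eq:split}
 \|\widehat\cA-\widehat\cA_{m,n}\|_\HS
 =\|(P-P')\cA+P'(\cA-\cA_{m,n})\|_\HS
 \le\sigma_1\|P-P'\|_\HS+\varepsilon.
\end{equation}
The matrix $F=Y^*U_{r+2}\Sigma_{r+2}^{-1}\in\R^{r\times(r+2)}$ is standard
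Gaussian, and $Y^*Y\succeq\sigma_{r+2}^2FF^*$. Hence $Y$ has rank $r$ almost
surely. By Lemma~\ref{lem:chi} with $(r,2)$ in place of $(k,p)$, its
pseudoinverse $Y^\dagger=(Y^*Y)^{-1}Y^*$ satisfies
\begin{equation}\label{eq:pinv}
 \E\|Y^\dagger\|_\op^2\le\sigma_{r+2}^{-2}\,\E\Tr\big((FF^*)^{-1}\big)
 =r\,\sigma_{r+2}^{-2}.
\end{equation}
Next, $\Tr(P')\le r=\Tr(P)$ and $(\Id-P')P=(\Id-P')(Y-Y')Y^\dagger$ give a
classical perturbation bound for projectors (cf.~\cite[Chapter~III]{SS}):
\[
 \|P-P'\|_\HS^2\le2\Tr(P-P'P)=2\|(\Id-P')P\|_\HS^2
 \le2\|Y-Y'\|_\HS^2\,\|Y^\dagger\|_\op^2.
\]
By~\eqref{eq:isometry}, $\E\|Y-Y'\|_\HS^2=r\varepsilon^2$. The Cauchy--Schwarz
inequality and~\eqref{eq:pinv} now give
$\E\|P-P'\|_\HS\le\sqrt2\,r\varepsilon/\sigma_{r+2}$, and the claim follows
from~\eqref{eq:split}.
\end{proof}

\section{Conclusions}

Both Hilbert--Schmidt error bounds for the randomized SVD follow from the
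factorization~\eqref{eq:factor}, two inverse moments of a chi-squared variable,
and a scalar Chernoff bound. The argument is the same for matrices and
operators, so it also simplifies the proof of the Frobenius norm tail bound
in~\cite{HMT}. It relies on rotational invariance and on the squared error
being a sum of quadratic forms. Non-Gaussian sketches and operator norm errors
are not covered.

\end{document}
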